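\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\mb{\mathbf}
\def\ind{\mathbf{1}}

\title{Estimating the dependence structure of extremes:\\
a non-asymptotic bound by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chance that at least one of several risks takes an extreme value is
governed by the marginal tails and by the \emph{stable tail dependence
function} (\textsc{stdf}). Goix, Sabourin and Cl\'emen\c{c}on (2015) proved
that the empirical \textsc{stdf}, based on $k$ extremes in dimension $d$, has
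uniform error of order $d\sqrt{\log((d+3)/\delta)/k}$ with probability
$1-\delta$, up to a bias term. This note gives a short proof of their theorem
from first principles. A reflection of random signs, performed once per
coordinate, replaces VC theory, chaining and martingale concentration. A
comparison of nested sets replaces the analysis of order statistics. The
argument also yields an explicit constant, removes the dimension from the
logarithm, and evaluates the bias on a smaller domain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Extreme Value Theory (\textsc{EVT}) deals with events too rare for their
observed frequency to be informative. An insurer with $d$ lines of business,
for instance, may want the probability that at least one line suffers a loss
above a very high threshold. If the individual exceedance probabilities are
$p_1,\ldots,p_d$, the answer given by \textsc{EVT} is approximately
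$l(p_1,\ldots,p_d)$, where $l$ is the \textsc{stdf}. This function is usually
estimated from ranks, by keeping the $k$ largest of $n$ observations in each
coordinate.

The large sample theory of this estimator is due to \citet{Huang92},
\citet{Qi97}, \citet{DH98} and \citet{EKS12}, among others. A finite sample
bound, recalled in \eqref{eq:gsc} below, is the main theorem of \citet{GSC15}.
Their proof has two parts. The first is a deviation inequality for VC classes
of rare events. It combines the Bernstein-type inequality of
\citet{McDiarmid98} with the bound $C\sqrt{V/n}$ on the Rademacher average of a
class of VC dimension $V$, which in turn rests on chaining and on covering
number estimates. The second part accounts for the unknown margins. It
localizes the order statistics by an inequality of \citet{Wellner78}, bounds
their fluctuations, and uses the Lipschitz continuity of $l$.

Later work has refined the first part. \citet[Theorem~A.1]{CJLSS23} make its
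constant explicit through an entropy integral. \citet{LSS22} give several
explicit variants. The one singled out in the survey of
\citet[Section~3.1]{CS26} has small constants but an extra logarithm of the
effective sample size, so it does not give the rate $k^{-1/2}$. Finite sample
results for related statistics, and linearizations under smoothness conditions,
appear in \citet{ELV21} and \citet{BCEV26}.

The purpose of this note is to prove the theorem of \citet{GSC15} in full with
none of these tools. Two observations suffice. First, the regions involved are
complements of orthants, and a sum of random signs can be maximized over
orthants at the price of a factor $2$ in probability per coordinate. The
resulting $2^d$ is harmless, because the exponential moment that it multiplies
is already a $d$-th power. Second, in each coordinate, the observations above an
empirical quantile and those above the true quantile form nested sets. The cost
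of using ranks is therefore a difference of two counts, and the order statistics
never have to be located. Both devices are classical, and are credited in
Remarks~\ref{rk:existing} and~\ref{rk:ranks}. The contribution here is to show
that together they give the whole theorem, including its dependence on $d$.

Section~\ref{sec:background} fixes the framework.
Section~\ref{sec:concentration} proves the deviation inequality for orthants,
and Section~\ref{sec:stdf} deduces the bound on the \textsc{stdf}.
Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Background on tail dependence}
\label{sec:background}

Let $\mb X=(X^1,\ldots,X^d)$ be a random vector with continuous marginal
distribution functions $F_1,\ldots,F_d$, so that each $U^j=1-F_j(X^j)$ is
uniform on $[0,1]$. For $\mb x\in[0,\infty)^d$ put
\[
\tilde F(\mb x)=\P\big(U^j\le x_j\text{ for some }j\big),
\qquad
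l(\mb x)=\lim_{t\downarrow 0}t^{-1}\tilde F(t\mb x).
\]
The limit $l$, which is assumed to exist, is the \textsc{stdf}. No property of
$l$ will be used. We write $0\le\mb x\le T$ for $\mb x\in[0,T]^d$, and $\#A$ for
the cardinality of a set $A$. The processes below are right-continuous in
$\mb x$, so their suprema reduce to countable ones and are measurable.

\begin{remark}[\textsc{Continuous Margins}]
\label{rk:margins}
Continuity of the $F_j$ is implicit in \citet{GSC15}, who treat the $U^j$ as
uniform and the sample as free of ties. It is not an additional restriction:
their bound can fail without it, as the appendix shows.
\end{remark}

\section{A reflection inequality for low probability regions}
\label{sec:concentration}

We need to control counts of observations having at least one small coordinate.
The bound should depend on the expected number $np$ of such observations, and
not otherwise on the sample size.

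\begin{theorem}
\label{thm:mgf}
Let $\mb Z_1,\ldots,\mb Z_n$ be i.i.d.\ random vectors in $\R^d$, let $T>0$,
and let $p=\P(Z_1^j\le T\text{ for some }j)$. Define
\[
A(\mb x)=\{i\le n:\ Z_i^j\le x_j\text{ for some }j\},
\qquad
D=\sup_{0\le\mb x\le T}\big|\#A(\mb x)-\E\,\#A(\mb x)\big|.
\]
Then, for $0\le\lambda\le1$,
\[
\E\,e^{\lambda D/4}~\le~2^{d+1}e^{np\lambda^2}.
\]
\end{theorem}

Let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs, independent of
everything else, and write $S(B)=\sum_{i\in B}\sigma_i$. The supremum is handled
by the following form of L\'evy's inequality.

\begin{lemma}[One reflection per coordinate]
\label{lem:reflection}
Fix $I\subset\{1,\ldots,n\}$ and points $\mb z_i\in\R^d$, $i\in I$. Let
\[
M=\max_{\mb x\in\R^d}\big|S(\{i\in I:\ z_i^j>x_j\text{ for all }j\})\big|.
\]
Then $\P(M>t)\le2^d\,\P(|S(I)|>t)$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Let $\mathcal B_j$ be the family of the sets
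$\{i\in I: z_i^1>x_1,\ldots,z_i^j>x_j\}$, $\mb x\in\R^d$, with
$\mathcal B_0=\{I\}$, and let $M_j=\max_{B\in\mathcal B_j}|S(B)|$. Since
$M_0=|S(I)|$ and $M_d=M$, it suffices to show that
$\P(M_j>t)\le2\,\P(M_{j-1}>t)$.

List $I$ in decreasing order of $z_i^j$, breaking ties arbitrarily, and let
$I_r$ consist of the first $r$ indices. Each member of $\mathcal B_j$ has the
form $B\cap I_r$ with $B\in\mathcal B_{j-1}$ and $0\le r\le\#I$. Hence
$\{M_j>t\}$ is contained in
\[
G=\big\{\sigma:\ |S(B\cap I_r)|>t\text{ for some }r
\text{ and some }B\in\mathcal B_{j-1}\big\}.
\]
Given $\sigma\in G$, take the least such $r$, and a corresponding $B$. Let
$\sigma^*$ be obtained by reversing all signs outside $I_r$, and write $S^*$ for
its sums. Sums over subsets of $I_r$ are unchanged, so $\sigma^*$ belongs to $G$
and has the same least $r$. Thus $\sigma\mapsto\sigma^*$ is an involution of
$G$. Moreover
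\[
S(B)+S^*(B)=2S(B\cap I_r),
\]
so at least one of $\sigma$ and $\sigma^*$ satisfies $M_{j-1}>t$. This
inequality therefore holds for at least half of the sign vectors in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
Put $R=\sup_{0\le\mb x\le T}|S(A(\mb x))|$, and define $A'(\mb x)$ and $R'$ in
the same way from an independent copy $(\mb Z_i')$ of the sample. Then
\begin{align*}
\E\,e^{\lambda D/4}
&\le\E\exp\Big(\frac\lambda4\sup_{0\le\mb x\le T}
   \big|\#A(\mb x)-\#A'(\mb x)\big|\Big)\\
&=\E\exp\Big(\frac\lambda4\sup_{0\le\mb x\le T}
   \big|S(A(\mb x))-S(A'(\mb x))\big|\Big)
~\le~\E\,e^{\lambda(R+R')/4}~\le~\E\,e^{\lambda R/2}.
\end{align*}
The first step is Jensen's inequality. The equality holds because exchanging
$\mb Z_i$ and $\mb Z_i'$ whenever $\sigma_i=-1$ preserves the joint law of the
two samples. The last step is the Cauchy--Schwarz inequality.

Now fix the sample, and apply Lemma~\ref{lem:reflection} with
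$I=A(T,\ldots,T)$ and $\mb z_i=\mb Z_i$. For $0\le\mb x\le T$ we have
$A(\mb x)\subset I$, so
\[
S(A(\mb x))=S(I)-S(\{i\in I:\ Z_i^j>x_j\text{ for all }j\}).
\]
Also $|S(I)|\le M$, as is seen by taking very negative thresholds in the
definition of $M$. Hence $R\le2M$. Integrating the tail bound of the lemma
against $\lambda e^{\lambda t}\,dt$ gives, for the expectation $\E_\sigma$ over
the signs,
\[
\E_\sigma e^{\lambda R/2}~\le~\E_\sigma e^{\lambda M}
~\le~2^d\,\E_\sigma e^{\lambda|S(I)|}~\le~2^{d+1}(\cosh\lambda)^{\#I},
\]
where the last step uses $e^{|u|}\le e^u+e^{-u}$. Finally, $\#I$ is binomial
with parameters $(n,p)$ and $\cosh\lambda\le1+\lambda^2$ on $[0,1]$, so that
$\E(\cosh\lambda)^{\#I}\le(1+p\lambda^2)^n\le e^{np\lambda^2}$.
\end{proof}

\begin{remark}[\textsc{Relation to Earlier Inequalities}]
\label{rk:existing}
The symmetrization step is standard \citep[Section~2.3]{VW96}, as is its
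combination with L\'evy's inequality when $d=1$. Lemma~\ref{lem:reflection} is
the L\'evy inequality for multi-indexed sums, written for an arbitrary
configuration of points; see \citet{Wichura69} and \citet{PP73} for maximal
inequalities of this kind. Exponential bounds that use the order structure of
$\R^d$ rather than entropy also have a long history. \citet{Kiefer61} treats the
multivariate empirical distribution function, and the local inequalities on
rectangles in \citet[Chapter~2]{Einmahl87} are the closest in spirit to
Theorem~\ref{thm:mgf}. What matters below is that the dimension enters
Theorem~\ref{thm:mgf} only through the prefactor $2^{d+1}$.
\end{remark}

\section{The bound on the STDF}
\label{sec:stdf}

Let $\mb X_1,\ldots,\mb X_n$ be independent copies of $\mb X$, with order
statistics $X^j_{(1)}\le\cdots\le X^j_{(n)}$ in coordinate $j$. For a positive
integer $k$, the empirical \textsc{stdf} is
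\[
l_n(\mb x)=\frac1k\,\#\big\{i\le n:\
X_i^j\ge X^j_{(n-\lfloor kx_j\rfloor+1)}\text{ for some }j\big\},
\]
with the conventions $X^j_{(n+1)}=+\infty$ and $X^j_{(r)}=-\infty$ for $r\le0$.
Denote the bias on $[0,T]^d$ by
\[
b(T)=\sup_{0\le\mb x\le T}
\Big|\frac nk\tilde F\Big(\frac kn\mb x\Big)-l(\mb x)\Big|.
\]

\begin{theorem}
\label{thm:main}
Let $n,k\ge1$, $T>0$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\sup_{0\le\mb x\le T}|l_n(\mb x)-l(\mb x)|
~\le~17\,d\,\max\bigg\{\sqrt{\frac Tk\log\frac4\delta},\
\frac1k\log\frac4\delta\bigg\}+b(T).
\end{equation}
In particular, if $T\ge\frac72\big(\frac{\log d}k+1\big)$ and
$\delta\ge e^{-k}$, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:gsc}
\sup_{0\le\mb x\le T}|l_n(\mb x)-l(\mb x)|
~\le~C\,d\,\sqrt{\frac Tk\log\frac{d+3}\delta}+b(2T),
\qquad C=17.
\end{equation}
\end{theorem}

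The second assertion, with an unspecified absolute constant $C$, is the main
theorem of \citet{GSC15}.

For the proof, set $Z_i^j=\frac nk\big(1-F_j(X_i^j)\big)$, and let $A(\mb x)$ and
$D$ be as in Theorem~\ref{thm:mgf}. Their one-dimensional counterparts are
\[
A_j(s)=\{i\le n:\ Z_i^j\le s\},
\qquad
D_j=\sup_{0\le s\le T}\big|\#A_j(s)-\E\,\#A_j(s)\big|.
\]
By construction,
\begin{equation}
\label{eq:means}
A(\mb x)=\bigcup_{j=1}^dA_j(x_j),\qquad
\E\,\#A(\mb x)=n\tilde F\Big(\frac kn\mb x\Big),\qquad
\E\,\#A_j(s)=\min(ks,n).
\end{equation}

\begin{lemma}[The cost of using ranks]
\label{lem:ranks}
Let $W=D+D_1+\cdots+D_d$. Almost surely,
\[
\sup_{0\le\mb x\le T}
\Big|k\,l_n(\mb x)-n\tilde F\Big(\frac kn\mb x\Big)\Big|~\le~W+d.
\]
\end{lemma}

\begin{proof}
Let $\hat A_j(s)=\{i\le n: X_i^j\ge X^j_{(n-\lfloor ks\rfloor+1)}\}$, so that
$k\,l_n(\mb x)=\#\bigcup_j\hat A_j(x_j)$. Almost surely there are no ties, and
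then $\#\hat A_j(s)=\min(\lfloor ks\rfloor,n)$ is within $1$ of $\E\,\#A_j(s)$.

When the indices are listed in decreasing order of $X_i^j$, both $\hat A_j(s)$
and $A_j(s)$ are initial segments. One of them therefore contains the other, and
for $0\le s\le T$,
\[
\#\big(\hat A_j(s)\,\triangle\,A_j(s)\big)
=\big|\#\hat A_j(s)-\#A_j(s)\big|\le D_j+1.
\]
An index belonging to exactly one of $\bigcup_j\hat A_j(x_j)$ and
$\bigcup_jA_j(x_j)$ belongs to $\hat A_j(x_j)\,\triangle\,A_j(x_j)$ for some
$j$. Thus $|k\,l_n(\mb x)-\#A(\mb x)|\le\sum_j(D_j+1)$. By \eqref{eq:means},
$\#A(\mb x)$ is within $D$ of $n\tilde F(\frac kn\mb x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\log(4/\delta)$, $m=\max(kT,L)$ and $\lambda=\sqrt{L/m}\le1$. We apply
Theorem~\ref{thm:mgf} to each single coordinate, for which $np\le m$, and to the
whole vector, for which $np\le dm$ by the union bound. Since $m\lambda^2=L$,
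this gives, with Jensen's inequality,
\[
\E\,e^{\lambda D_j/4}\le4e^L,
\qquad
\E\,e^{\lambda D/(4d)}\le\big(\E\,e^{\lambda D/4}\big)^{1/d}
\le\big(2^{d+1}e^{dL}\big)^{1/d}\le4e^L.
\]
By convexity of the exponential,
\[
\E\,e^{\lambda W/(8d)}
~\le~\frac12\,\E\,e^{\lambda D/(4d)}
+\frac1{2d}\sum_{j=1}^d\E\,e^{\lambda D_j/4}~\le~4e^L.
\]
As $\lambda\sqrt{mL}=L$, Markov's inequality yields
\[
\P\big(W>16\,d\sqrt{mL}\big)\le4e^Le^{-2L}=\delta.
\]
Since $\sqrt{mL}\ge L>1$, we have $W+d\le17\,d\sqrt{mL}$ with probability at
least $1-\delta$. Insert this in Lemma~\ref{lem:ranks}, divide by $k$ and add
the bias $b(T)$ to obtain \eqref{eq:main}.

Under the hypotheses of the second assertion,
$L\le k+\log4\le\frac72k\le kT$, so the maximum in \eqref{eq:main} equals its
first entry. Then \eqref{eq:gsc} follows from $4\le d+3$ and $b(T)\le b(2T)$.
\end{proof}

\begin{remark}[\textsc{Why No Quantile Estimate Is Needed}]
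\label{rk:ranks}
Behind Lemma~\ref{lem:ranks} is the fact that an increment of a joint
distribution function is at most the sum of the marginal increments
\citep[Chapter~2]{Nelsen06}. Applying it to the empirical law is a familiar step
in the study of empirical copulas. \citet{GSC15}, following \citet{Qi97}, use
the corresponding Lipschitz bound for the limit $l$. They must then evaluate the
empirical process and the bias at random points, and confine those points to
$[0,2T]^d$. This is the source of $b(2T)$ and of the condition involving
$\log d$. In Lemma~\ref{lem:ranks}, everything is evaluated at $\mb x$ itself.
\end{remark}

\section{Discussion}
\label{sec:conclusion}

The finite sample bound for the empirical \textsc{stdf} follows from one
exponential moment, used in dimensions $1$ and $d$, and from one deterministic
comparison. The only outside facts used are elementary ones, such as the
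inequalities of Jensen, Cauchy--Schwarz and Markov. No attempt was made to
optimize the constant $17$. As in the original result, a rate for the bias would
require a further assumption on the law of $\mb X$.

The reflection relies on each set being determined by one threshold per
coordinate. It does not reprove the auxiliary inequality of \citet{GSC15} for
arbitrary VC classes, which they also apply to classification in extreme
regions. It shows that estimating the \textsc{stdf} does not require that
inequality.

\appendix

\section{Note on Remark~\ref{rk:margins}}

The following example plays no part in the proof. It shows that \eqref{eq:gsc}
holds for no absolute constant $C$ if the margins may have atoms.

Take $d=1$, $k=3$, $T=4$, $\delta=1/10\ge e^{-3}$ and $n\ge48$. Let $V$ be
uniform on $[0,1]$. Set $X=-n^{-2}$ if $n^{-2}\le V\le1/2$, and $X=-V$
otherwise. Then $U=-X$, so $l(x)=x$ and $\tilde F\le1/2$ on $[0,1/2]$. The same
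two facts hold if $\tilde F$ is defined through generalized inverses, as it also
is in \citet{GSC15}. In either case $b(2T)\le n/6$.

With probability tending to $\P(\mathcal N(0,1)\ge1)>0.15$ as $n\to\infty$, no
$V_i$ is below $n^{-2}$ and at least $(n+\sqrt n)/2$ of them are at most $1/2$.
The corresponding $X_i$ are then tied at the sample maximum, and
\[
l_n(1)-l(1)-b(2T)~\ge~\frac{\sqrt n}6-1.
\]
The right-hand side is unbounded, whereas the first term of the bound in
\eqref{eq:gsc} does not depend on $n$.

\end{document}
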